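# A short proof of the large sample convergence rate of the Bock iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bock iteration fits an ordinary differential equation (ODE) to $n$ noisy observations, with the discretized equation imposed as a constraint. Osborne showed, under an identifiability condition and for normal errors of standard deviation $\sigma$, that its first order convergence factor is $O(\sigma n^{-1/2})$ and tends to zero almost surely. Here this theorem is derived from one elementary bound on the inverse of the matrix that defines a Bock step. The bound is applied twice: first to the states and Lagrange multipliers, then to the derivative of the iteration.

The setting is Osborne's, with the trapezoidal rule, a twice continuously differentiable right hand side, and his identifiability condition. The estimate may be any consistent stationary point, or a stationary point giving the best fit in a bounded region. Normality is not needed. Independent centred errors of bounded variance suffice, with bounded fourth moments if the errors are redrawn for each $n$. The order $\sigma n^{-1/2}$ holds in probability, and the convergence to zero is almost sure. An example shows that the order cannot in general hold along sample paths, even for normal errors.

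## 1 Introduction

The Gauss-Newton method discards second derivatives weighted by residuals. In large samples the discarded terms average out, and convergence is fast even when the individual residuals are not small [7]. The Bock iteration [2] discards second derivatives of constraints, weighted by Lagrange multipliers. In ODE estimation the number of constraints grows with the sample, so the corresponding analysis needs bounds that are uniform in the size of the system.

Osborne [9, Theorem 10] obtained the order $\sigma n^{-1/2}$ for the convergence factor. His argument, the only earlier one known to me, has three parts.

1. An orthogonal factorization and a block inversion reduce the question to a matrix of fixed dimension.
2. The multipliers are estimated by identifying their rescaled recurrence with a discretized stochastic differential equation. This uses normal errors, a suitable choice of boundary conditions, and the $n^{-1/2}$ accuracy of the state estimates, for which [8] is cited.
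3. Gerschgorin's theorem turns the multiplier estimate into an eigenvalue bound.

The proof below rests on a different observation. The error in the states and the vector of multipliers together solve a linear system whose matrix is that of the Bock step. The derivative of the iteration is governed by the same matrix. A single bound on its inverse (Lemma 2) therefore replaces all three parts, and also proves the accuracy of the state estimates. The right hand side is measured by its largest partial sum, so the errors $\varepsilon_i$ enter only through

$$
M_n=\frac1n\max_{1\le j\le n}|S_j|,\qquad S_j=\varepsilon_1+\cdots+\varepsilon_j. \tag{1}
$$

The argument is deterministic until its last step, where Kolmogorov's inequality is applied to $M_n$.

The ingredients are classical. The partial sum norm, and estimates like Lemma 1, come from Spijker's stability theory for difference methods [10]. Lemma 2 uses the null space method for quadratic programs [6]. Bounding states and multipliers together through a linearized optimality system is standard in discretized optimal control; see for example [4]. The Appendix follows Jennrich's compactness argument for least squares [5], and consistency in the ODE setting is treated in [8, 11]. Baumgärtner, Messerer and Diehl [1] show that, for a fixed control problem, the single and multiple shooting Gauss-Newton methods have the same convergence factor. That comparison is not needed here, and no result of [7, 8, 9] is assumed.

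Section 2 recalls the iteration. Section 3 sets up the estimation problem, proves the bound on the inverse, and estimates the multipliers. Section 4 obtains the convergence rate and discusses the sense in which it holds. The Appendix locates the least squares estimate, and is not needed if consistency is granted as in [9].

## 2 The Bock iteration and its derivative

Consider minimizing a quadratic function $\Phi(x)$ subject to $c(x)=0$. With gradients written as columns, put

$$
A=\nabla^2\Phi,\qquad B=\nabla^2_{xx}(\lambda^Tc),\qquad C=c'(x),\qquad
G=\begin{bmatrix}A&C^T\\ C&0\end{bmatrix}.
$$

A *stationary point* $(\hat x,\hat\lambda)$ is a solution of

$$
\nabla\Phi+C^T\lambda=0,\qquad c=0. \tag{2}
$$

The Bock iteration is Newton's method for (2) with $B$ omitted. Wherever $G$ is invertible, its iteration map is

$$
F(x,\lambda)=\begin{bmatrix}x\\ \lambda\end{bmatrix}-G^{-1}\begin{bmatrix}\nabla\Phi+C^T\lambda\\ c\end{bmatrix}.
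$$

At a stationary point the derivative of $G^{-1}$ multiplies a zero vector. Hence, as in [9],

$$
F'=I-G^{-1}\begin{bmatrix}A+B&C^T\\ C&0\end{bmatrix}
=-G^{-1}\begin{bmatrix}B&0\\ 0&0\end{bmatrix}. \tag{3}
$$

The first order convergence factor is the spectral radius $\varpi(F')$.

## 3 Stability of the ODE estimation problem

Let $f:[0,1]\times\mathbb R^m\to\mathbb R^m$ be twice continuously differentiable, and let $x^*$ be a solution on $[0,1]$ of

$$
\frac{dx}{dt}=f(t,x). \tag{4}
$$

Unknown parameters are treated as state components with zero derivative. For a fixed $k\times m$ matrix $H$, the data are

$$
y_i=Hx^*(t_i)+\varepsilon_i,\qquad t_i=(i-1)h,\quad h=\frac1{n-1},\quad i=1,\dots,n.
$$

The unknown is $x=(x_1,\dots,x_n)$, and the objective and constraints are

$$
\Phi(x)=\frac1{2n}\sum_{i=1}^n|y_i-Hx_i|^2,
$$

$$
c_i(x)=x_{i+1}-x_i-\frac h2\bigl(f(t_i,x_i)+f(t_{i+1},x_{i+1})\bigr),\qquad 1\le i<n.
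$$

Here $|\cdot|$ is the Euclidean norm or the matrix norm it induces. A function of $t$ is identified with its vector of grid values when convenient. The iteration map for this problem is written $F_n$.

Put $J_i=\partial_xf(t_i,x_i)$. Then $A=n^{-1}\operatorname{diag}\{H^TH\}$, and

$$
(Cv)_i=v_{i+1}-v_i-\frac h2(J_iv_i+J_{i+1}v_{i+1}), \tag{5}
$$

$$
(C^Tw)_i=w_{i-1}-w_i-\frac h2J_i^T(w_{i-1}+w_i), \tag{6}
$$

$$
B=-\frac h2\operatorname{diag}\bigl\{\nabla^2_{xx}\bigl[(\lambda_{i-1}+\lambda_i)^Tf\bigr](t_i,x_i)\bigr\}, \tag{7}
$$

with the conventions $w_0=w_n=\lambda_0=\lambda_n=0$.

Osborne's identifiability condition is a bound $|E^{-1}|\le\Gamma$ for the matrix $E=Q_2^T\operatorname{diag}\{H^TH\}Q_2$, where the columns of $Q_2$ are an orthonormal basis of $\ker C$. Equivalently,

$$
\frac1n\sum_{i=1}^n|u_i|^2\le\Gamma\,u^TAu\qquad\text{whenever }Cu=0. \tag{8}
$$

Fix $R\ge\max_t|x^*(t)|$, and let $L$ be the maximum of $|\partial_xf(t,\xi)|$ for $0\le t\le 1$ and $|\xi|\le R+1$. Throughout, $n$ is large enough that $hL\le1$. The letter $K$ denotes constants that depend only on $f,H,R,\Gamma$ and may change between occurrences.

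Two norms on block vectors are used:

$$
\|v\|=\max_i|v_i|,\qquad \|a\|_S=\max_j|a_1+\cdots+a_j|.
$$

Clearly $\|Av\|_S\le|H|^2\|v\|$. Summation by parts gives

$$
|a^Tv|\le\|a\|_S\Bigl(|v_n|+\sum_{i<n}|v_{i+1}-v_i|\Bigr). \tag{9}
$$

The first lemma is a discrete Gronwall inequality.

**Lemma 1** *Suppose that $|v_{i+1}-v_i-g_i|\le\frac12hL(|v_i|+|v_{i+1}|)$ for $1\le i<n$. Then*

$$
\|v\|\le2e^{2L}\bigl(\min_i|v_i|+2\|g\|_S\bigr).
$$

**Proof.** Choose $l$ with $|v_l|$ minimal, and put $\alpha=|v_l|+2\|g\|_S$. For $j>l$, summing the increments gives

$$
|v_j|\le\alpha+hL\sum_{i=l}^{j-1}|v_i|+\tfrac12|v_j|.
$$

By induction, $|v_j|\le2\alpha(1+2hL)^{j-l}\le2\alpha e^{2L}$. For $j<l$, sum in the opposite direction. ■

The second lemma is the bound on $G^{-1}$.

**Lemma 2** *Suppose that $\|x\|\le R+1$ and that (8) holds at $x$. Then $G$ is invertible, and the solution of*

$$
Av+C^Tw=a,\qquad Cv=b \tag{10}
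$$

*satisfies $\|v\|+\|w\|\le K(\|a\|_S+\|b\|_S)$.*

**Proof.** Let $(v,w)$ satisfy (10), and put $s=\|a\|_S+\|b\|_S$. The matrices $I-\frac h2J_i$ are invertible, so by (5) the recurrence $Cp=b$ has a solution with $p_1=0$. Lemma 1 gives $\|p\|\le Ks$.

The vector $u=v-p$ lies in $\ker C$. Thus $|u_{i+1}-u_i|\le hL\|u\|$ by (5), and $\|u\|\le K\min_i|u_i|$ by Lemma 1. Using (8), (10) and (9) in turn,

$$
\|u\|^2\le K\,u^TAu=K\,u^T(a-Ap)\le K\|u\|\,\|a-Ap\|_S\le K\|u\|\,s.
$$

Hence $\|v\|\le\|u\|+\|p\|\le Ks$.

Finally, $C^Tw=a-Av$. By (6), Lemma 1 applies to $(w_0,\dots,w_{n-1})$ with $g_i=(Av-a)_i$. Since $w_0=0$, it gives $\|w\|\le Ks$.

Taking $a=b=0$ shows that the square matrix $G$ is injective, and so invertible. ■

The first application estimates the states and the multipliers together. Nothing is assumed about the errors.

**Theorem 3** *There is $\rho\in(0,1]$, depending only on $f,H,R,\Gamma$, such that every stationary point satisfying (8) and $\|\hat x-x^*\|\le\rho$ obeys*

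$$
\|\hat x-x^*\|+\|\hat\lambda\|\le K(M_n+h^2).
$$

**Proof.** Put $\delta=\hat x-x^*$ and $a_i=H^T\varepsilon_i/n$. Then $\nabla\Phi(\hat x)=A\delta-a$, so (2) gives

$$
A\delta+C^T\hat\lambda=a,\qquad\|a\|_S\le|H|M_n. \tag{11}
$$

Since $c(\hat x)=0$ and $\|\delta\|\le1$, Taylor expansion about $\hat x$ gives $|c_i(x^*)+(C\delta)_i|\le Kh\|\delta\|^2$. Differentiating (4) twice bounds the third derivative of $x^*$ by $K$, so the trapezoidal error satisfies $|c_i(x^*)|\le Kh^3$. Summing over $i$,

$$
\|C\delta\|_S\le K(h^2+\|\delta\|^2).
$$

Lemma 2, with $(v,w)=(\delta,\hat\lambda)$, now gives a constant $K_1\ge1$ such that

$$
\|\delta\|+\|\hat\lambda\|\le K_1(M_n+h^2+\|\delta\|^2).
$$

Take $\rho=1/(2K_1)$. Then $K_1\|\delta\|^2\le\frac12\|\delta\|$, and this term is absorbed on the left. ■

## 4 The convergence rate in large samples

The second application of Lemma 2 is to formula (3).

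**Corollary 4** *Under the hypotheses of Theorem 3, $\varpi(F_n')\le K(M_n+h^2)$.*

**Proof.** By (7), $\|Bv\|_S\le Knh\|\hat\lambda\|\,\|v\|$, and $nh\le2$. By (3) and Lemma 2, the operator norm of $F_n'$ induced by $\|v\|+\|w\|$ is therefore at most $K\|\hat\lambda\|$. This norm bounds the spectral radius, and Theorem 3 bounds $\|\hat\lambda\|$. ■

It remains to estimate $M_n$. The errors will be called *admissible* if both of the following hold.

- For each $n$, the vectors $\varepsilon_1,\dots,\varepsilon_n$ are independent with mean zero, and their components have variance at most $\sigma^2$, where $\sigma>0$ is fixed.
- Either they are the first $n$ terms of a single sequence, or their fourth moments are bounded uniformly in $i$ and $n$.

For normal errors the first condition implies the second, however the samples for different $n$ are related. The components of one error vector may be dependent.

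**Theorem 5** *Let the errors be admissible. Suppose that, almost surely, $(\hat x,\hat\lambda)$ is a stationary point with $|E^{-1}|\le\Gamma$ for all large $n$, and that one of the following holds:*

*(a) $\|\hat x-x^*\|\to0$;*

*(b) $R>\max_t|x^*(t)|$, and for all large $n$ the point $\hat x$ minimizes $\Phi$ subject to $c(x)=0$ and $\|x\|\le R$.*

*Then $Y_n=\varpi\bigl(F_n'(\hat x,\hat\lambda)\bigr)+\|\hat\lambda\|$ tends to zero almost surely and is $O(\sigma n^{-1/2})$ in probability. Precisely, for every $\tau>0$,*

$$
\limsup_{n\to\infty}\ \mathbb P\bigl(Y_n>\tau\sigma n^{-1/2}\bigr)\le K/\tau^2. \tag{12}
$$

**Proof.** The Kolmogorov-Doob maximal inequality [3] for sums of independent centred vectors states that

$$
\mathbb P(M_n\ge\theta)\le(n\theta)^{-q}\,\mathbb E|S_n|^q,\qquad\theta>0,\ q\ge1. \tag{13}
$$

If the fourth moments are bounded, then $\mathbb E|S_n|^4\le3n^2\max_i\mathbb E|\varepsilon_i|^4$. The bounds (13) with $q=4$ are then summable in $n$, and $M_n\to0$ almost surely by the Borel-Cantelli lemma. For a single sequence, the strong law gives $S_j/j\to0$ almost surely, with the same conclusion.

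Next, almost surely,

$$
Y_n\le K(M_n+h^2)\qquad\text{for all large }n. \tag{14}
$$

In case (a) this follows at once from Theorem 3 and Corollary 4. In case (b), Lemma 8 in the Appendix shows that $\hat x$ is eventually within $\rho$ of some solution $z$ of (4) with $\max_t|z(t)|\le R$ and $Hz=Hx^*$. Replacing $x^*$ by $z$ changes neither the data, the errors, nor the constants, so the same two results apply.

Thus $Y_n\to0$ almost surely. Also, (13) with $q=2$ gives

$$
\mathbb P(M_n\ge\tau\sigma n^{-1/2})\le k/\tau^2.
$$

The probability that the inequality in (14) fails tends to zero, and $h^2=o(n^{-1/2})$. This proves (12). ■

Case (a) is the setting of Theorems 7 and 10 of [9], except that no rate of consistency is assumed. Case (b) removes the need to assume consistency for the least squares estimate. Since (14) is proved one sample path at a time, $\Gamma$ and $R$ may also be finite random variables. The constant in (14) is then random, and the almost sure convergence and the order in probability still follow.

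**Remark 6** *In [9] the rescaled multipliers are described as almost surely bounded. Whether this holds along sample paths depends on how the samples for different $n$ are related. Suppose, as the stochastic differential equation in [9] suggests, that they all come from one standard Wiener process $W$:*

$$
\varepsilon_i=\sigma n^{1/2}\bigl(W(i/n)-W((i-1)/n)\bigr).
$$

*Then $M_n\le\sigma n^{-1/2}\max_{[0,1]}|W|$, and (14) gives $Y_n=O(\sigma n^{-1/2})$ almost surely. For a single sequence of independent normal errors the pathwise statement is false, as the next example shows. The example plays no part in the proof of Theorem 5.*

**Example 7** Take $m=k=1$, $H=1$, $f(t,x)=x^2$ and $x^*=0$, with a single sequence of independent $N(0,\sigma^2)$ errors. Here $E=1$. Let $\hat x$ be a minimizer as in (b), with $R=1$. By Lemma 8, $\|\hat x\|\to0$ almost surely. For large $n$ the minimizer is therefore interior, and it is stationary because $C$ has full row rank.

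Put $\eta=M_n+h^2$. By Theorem 3, $\hat x_i$, $J_i$ and $\hat\lambda_i$ are $O(\eta)$ uniformly in $i$. The constraints then give $\hat x_i=\hat x_1+O(\eta^2)$. Summing the first $j$ equations of (11) yields

$$
\hat\lambda_j=\frac jn\hat x_1-\frac{S_j}n+O(\eta^2),
$$

and the case $j=n$ shows that $\hat x_1=S_n/n+O(\eta^2)$.

By (5), $\ker C$ is spanned by a vector $u$ with $u_i=1+O(\eta)$. Put $\mu=-u^TBu/u^TAu$. Then $(\mu A+B)u$ is orthogonal to $\ker C$, so it equals $-C^Tw$ for some $w$. If $\mu\ne0$, formula (3) shows that $(u,w/\mu)$ is an eigenvector of $F_n'$ with eigenvalue $\mu$. In all cases $\varpi(F_n')\ge|\mu|$. By (7),

$$
\mu=2h\sum_{j=1}^{n-1}\hat\lambda_j+O(\eta^2)=n^{-1/2}T_n+O(\eta^2),\qquad
T_n=n^{-1/2}\sum_{i=1}^n(2t_i-1)\varepsilon_i.
$$

The law of the iterated logarithm gives $\eta^2=O(n^{-1}\log\log n)$ almost surely. Hence

$$
n^{1/2}\varpi(F_n')\ge|T_n|-o(1).
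$$

The variable $T_n$ is centred normal with variance tending to $\sigma^2/3$, so the order in Theorem 5 cannot be improved. Moreover, for each $\tau$,

$$
\mathbb P\bigl(\limsup_n|T_n|\ge\tau\bigr)\ge\limsup_n\mathbb P(|T_n|\ge\tau)>0.
$$

Changing finitely many errors does not alter $\limsup_n|T_n|$. By Kolmogorov's zero-one law, the probability on the left is therefore one for every $\tau$. Consequently $\limsup_n n^{1/2}\varpi(F_n')=\infty$ almost surely.

## 5 Appendix

The following lemma supplies the localization used in case (b) of Theorem 5. It needs no identifiability assumption.

**Lemma 8** *Let $R>\max_t|x^*(t)|$, and let $\mathcal Z$ be the set of solutions $z$ of (4) with $\max_t|z(t)|\le R$ and $Hz=Hx^*$ on $[0,1]$. Suppose that $M_n\to0$, and that for all large $n$ the point $\hat x$ minimizes $\Phi$ subject to $c(x)=0$ and $\|x\|\le R$. Then $\inf_{z\in\mathcal Z}\|\hat x-z\|\to0$.*

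**Proof.** If $c(x)=0$ and $\|x\|\le R$, then $x-x^*$ is bounded by $2R$ and has increments of size at most $Kh$. Expanding the squares in $\Phi$ and applying (9) to the cross term gives

$$
\Bigl|\Phi(x)-\Phi(x^*)-\frac1{2n}\sum_{i=1}^n|H(x_i-x^*(t_i))|^2\Bigr|\le KM_n. \tag{15}
$$

For a comparison point, apply the trapezoidal rule from $x^*(0)$ to the function $f(t,P\xi)$, where $P$ is the projection onto the ball $|\xi|\le R$. This function is $L$-Lipschitz in $\xi$, so each implicit step is solvable by contraction. By Lemma 1, the result $\bar x$ satisfies

$$
\|\bar x-x^*\|\le K\|c(x^*)\|_S\le Kh^2.
$$

Hence, for large $n$, $\|\bar x\|\le R$ and $c(\bar x)=0$. Since $\Phi(\hat x)\le\Phi(\bar x)$, applying (15) to both points gives

$$
\frac1n\sum_{i=1}^n|H(\hat x_i-x^*(t_i))|^2\le K(M_n+h^4)\to0. \tag{16}
$$

The piecewise linear interpolants of the vectors $\hat x$ are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, every subsequence has a further subsequence converging uniformly to some $z$ with $\max_t|z(t)|\le R$. Summing the constraints and passing to the limit gives

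$$
z(t)=z(0)+\int_0^tf(s,z(s))\,ds,
$$

while (16) gives $\int_0^1|H(z-x^*)|^2\,dt=0$. Thus every such limit lies in $\mathcal Z$, which proves the claim. ■
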